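\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Spatial Coupling Preserves the Ground State Energy of Boolean Constraint Satisfaction Problems with Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hassani, Macris and Urbanke proved that a periodic spatially coupled chain has the same limiting ground state energy as the individual model for $K$-SAT, $Q$-coloring, and $K$-XORSAT with $K$ even. They left odd $K$ open. In their ensembles, we prove this equality for every Boolean constraint whose arguments carry independent uniform signs, at every density, and also for the free energy at every temperature. This includes XORSAT with $K$ odd. For the same class, the density at which the ground state energy of an open chain of length $L$ and window $w$ becomes positive lies between $\alpha_s$ and $(1+\frac{w-1}{L})\alpha_s$, where $\alpha_s$ is the individual threshold. The proof cuts variables into halves and interpolates on the way the halves are paired. We also show that the equality fails for some Boolean constraints without independent signs, and that over larger alphabets coupling can multiply the threshold by a factor arbitrarily close to $w$.
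\end{abstract}

\section{Introduction}

Spatial coupling originated in coding theory \cite{FZ}. Copies of a sparse random system are placed along a chain and connected across a window. For low-density parity-check codes this moves the threshold of message passing up to the optimal threshold of the uncoupled code \cite{KRU}. To learn about an uncoupled system from its coupled version, one must know that coupling does not change the optimum itself.

For random constraint satisfaction problems (CSP) this question was studied by Hassani, Macris and Urbanke \cite{HMU}. Their main theorem \cite[Theorem 2]{HMU} says that the periodic chain and the individual ensemble have the same limiting ground state energy for $K$-SAT and $Q$-coloring. Their Theorems 4 and 5 extend this to free energies and to $K$-XORSAT with $K$ even. They expected the statement to hold for odd $K$ and for many other CSP, and to fail in full generality because a chain might form periodic patterns.

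Their proof is an interpolation \cite{GT,FL,BGT} that moves one constraint at a time. It needs the mean cost of a new constraint to be convex in certain overlaps. For XORSAT the relevant function is $x^K$ on $[-1,1]$, which explains the parity condition. The same condition appears in the extension to codes \cite{GMU}, and in the recent proofs of the M\'ezard--Parisi formula for diluted $p$-spin models \cite{OA,P1}. The later paper \cite{HMU2} on coupled XORSAT studies threshold saturation and the space of solutions, rather than the energy in the unsatisfiable phase.

We remove the convexity requirement for all Boolean constraints with independent uniform signs. For these models we prove three things.
\begin{itemize}
\item The periodic chain, and more generally every doubly stochastic coupling, has the free energy and ground state energy of the individual model (Theorem~\ref{main}).
\item The static threshold of an open chain lies between $\alpha_s$ and $(1+\frac{w-1}{L})\alpha_s$ (Corollary~\ref{thr}). No rate in $L$ is proved for the threshold in \cite{HMU}, even for $K$-SAT.
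\item For the periodic chain it suffices that the number of variables in a window tends to infinity, and the convergence is uniform in the length (Theorem~\ref{unif}).
\end{itemize}
We then confirm that the equality fails for general CSP (Theorem~\ref{fail}). Coloring is not in our class, and for it we add nothing to \cite{HMU}.

The idea is to interpolate on the variables. A variable can be cut into two halves tied by an equality. When the signs are random, this equality can be given a random sign. It then becomes a $2$-XORSAT constraint, for which convexity holds. We can therefore compare different pairings of the halves without ever examining the actual constraints.

Several ingredients come from earlier work. Placing the chain between a disconnected and a connected ensemble is the scheme of \cite{HMU}. Lemma~\ref{rematch} is a variant of the interpolation for random matchings of Bayati, Gamarnik and Tetali \cite{BGT} and Salez \cite{Salez}, who match half-edges. For Gaussian multi-species models with centered Ising spins, Chen, Issa and Mourrat \cite{CIM} and Ho \cite{Ho} found that a convexity property of the single-spin functional can replace convexity of the interaction. They used it to reduce balanced models to one species. Lemma~\ref{average} plays a similar role for sparse systems, with a different proof. Theorem~\ref{unif} is a Kac limit of the type studied by Franz and Toninelli \cite{FT}.

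Section~\ref{setting} gives the definitions and statements. Section~\ref{interp} develops the interpolation, Section~\ref{proofs} applies it, and Section~\ref{counter} contains the counterexamples.

\section{General Setting}\label{setting}

\subsection{Individual and coupled ensembles}

A \emph{model} consists of a finite alphabet $\mathcal X$, an integer $K\ge1$, and the law of a random cost function $\varphi:\mathcal X^K\to[0,1]$. It is a CSP if $\varphi$ takes only the values $0$ (satisfied) and $1$ (violated). We call the $K$ arguments of a constraint its \emph{slots}.

A \emph{coupling matrix} is a nonnegative $L\times L'$ matrix $A$ whose rows sum to $1$ and whose columns sum to at most $1$. We set $\rho=L/L'\le1$. Given $N\ge 1$ and $\alpha\ge0$, place $N$ variables at each position $u\in\{1,\dots,L'\}$ and $M=\lfloor\alpha N\rfloor$ constraints at each position $z\in\{1,\dots,L\}$. Each slot of a constraint at $z$ independently chooses a position $u$ with probability $A_{zu}$, and then a uniform variable at $u$. The constraints receive i.i.d.\ costs $\varphi_c$, independent of these choices. The Hamiltonian is
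\[
H(x)=\sum_c\varphi_c(x_{\partial c}),
\]
where $x_{\partial c}$ lists the values in the slots of $c$. The ensembles of \cite{HMU} are the following cases.
\begin{itemize}
\item The \emph{individual ensemble}: $L=L'=1$.
\item The \emph{open chain}: $L'=L+w-1$ and $A_{zu}=\frac1w\one\{0\le u-z<w\}$.
\item The \emph{periodic chain}: $L'=L\ge w$, with $u-z$ taken modulo $L$.
\end{itemize}

For a function $H$ on $\mathcal X^V$ and $0<\beta<\infty$ put
\[
F(H)=-\frac1\beta\ln\Bigl(|\mathcal X|^{-|V|}\sum_xe^{-\beta H(x)}\Bigr),
\]
and for $\beta=\infty$ put $F(H)=\min H$. Define
\[
f_{N,A}(\alpha)=\frac1{NL}\,\E F(H).
\]
We write $f_N$, $f_{N,L,w}$ and $f^{\rm per}_{N,L,w}$ in the three cases above, and we write $e$ in place of $f$ when $\beta=\infty$. The factor $|\mathcal X|^{-|V|}$ shifts the free energy of \cite{HMU} by an explicit constant. It ensures that isolated variables do not affect $F$.

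The functional $F$ is monotone in $H$, commutes with adding constants, and is additive over disjoint systems. Hence adding a constraint raises $F$ by an amount in $[0,1]$, and moving one slot changes $F$ by at most $1$. In particular $f_{N,A}$ is non-decreasing, $0\le f_{N,A}(\alpha)\le\alpha$, and
\begin{equation}\label{lip}
|f_{N,A}(\alpha)-f_{N,A}(\alpha')|\le|\alpha-\alpha'|+1/N .
\end{equation}
The open and periodic chains differ in at most $wM$ constraints. So, as in \cite{HMU},
\begin{equation}\label{openper}
|f_{N,L,w}(\alpha)-f^{\rm per}_{N,L,w}(\alpha)|\le\alpha w/L .
\end{equation}

\subsection{Sign-symmetric models}

\begin{Definition}[Sign symmetry]
A model is sign-symmetric if $\mathcal X=\{\pm1\}$ and, for every $\epsilon\in\{\pm1\}^K$, the random function $x\mapsto\varphi(\epsilon_1x_1,\dots,\epsilon_Kx_K)$ has the same law as $\varphi$.
\end{Definition}

Any predicate applied to literals with independent uniform signs gives such a model. Examples are $K$-SAT, not-all-equal SAT, $1$-in-$K$ SAT, majority, and $K$-XORSAT for every $K$. Mixtures of predicates of arities at most $K$ are included, and so are weights in $[0,1]$.

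\subsection{Thermodynamic limit and static threshold}

\begin{Theorem}[Thermodynamic limit]\label{main}
Fix a sign-symmetric model, $\beta\in(0,\infty]$ and a coupling matrix $A$. The limits $f=\lim_Nf_N$ and $f_A=\lim_Nf_{N,A}$ exist and are non-decreasing and $1$-Lipschitz. For all $\alpha\ge0$,
\begin{equation}\label{sandwich}
\rho^{-1}f(\rho\alpha)\le f_A(\alpha)\le f(\alpha).
\end{equation}
In particular $f_A=f$ whenever $A$ is square. Thus, for all $L\ge w$,
\[
\lim_{N\to\infty}f^{\rm per}_{N,L,w}(\alpha)=\lim_{N\to\infty}f_N(\alpha),
\]
and the open chain has the same limit when $N\to\infty$ and then $L\to\infty$.
\end{Theorem}

Following \cite{HMU}, define the static threshold by $\alpha_s=\sup\{\alpha:e(\alpha)=0\}$. Let $\alpha_{s,L,w}$ be the same quantity for the open chain. By \eqref{sandwich}, $e(\alpha)=0$ implies $e_A(\alpha)=0$, which in turn implies $e(\rho\alpha)=0$. This gives the following bounds.

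\begin{Corollary}[Threshold of a finite chain]\label{thr}
For every sign-symmetric model and all $L,w\ge1$,
\[
\alpha_s\le\alpha_{s,L,w}\le\Bigl(1+\frac{w-1}{L}\Bigr)\alpha_s .
\]
\end{Corollary}

\noindent{\bf Remark about $K$-SAT.} For $K\ge3$, Panchenko \cite[Theorem 1.1]{P2} shows that $\alpha_s$ equals the sharp satisfiability threshold, whose existence was proved by Carenini. The numerical values in \cite[Table 1]{HMU} for $K=w=3$ give $L(\alpha_{s,L,3}-\alpha_s)\approx2.7$ at $L=40,80,160$. This suggests that the order $1/L$ in Corollary~\ref{thr} is the correct one.

\medskip
In the next statement $N$ may stay bounded, and $L$ may grow arbitrarily fast.

\begin{Theorem}[Uniformity in the length and the window]\label{unif}
For every sign-symmetric model, $\alpha\ge0$ and $\beta\in(0,\infty]$,
\[
\lim_{R\to\infty}\ \sup_{wN\ge R,\ L\ge w}\bigl|f^{\rm per}_{N,L,w}(\alpha)-f(\lfloor\alpha N\rfloor/N)\bigr|=0 .
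\]
\end{Theorem}

The last theorem shows that sign symmetry cannot simply be dropped.

\begin{Theorem}[Failure for general CSP]\label{fail}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\alpha>0$ there is a Boolean CSP, whose law is invariant under flipping all $K$ arguments together, such that for every $w\ge2$
\[
\limsup_{L\to\infty}\limsup_{N\to\infty}e^{\rm per}_{N,L,w}(\alpha)\le\liminf_{N\to\infty}e_N(\alpha)-\frac{\alpha^2e^{-2\alpha}}{64}.
\]
\item[(b)] For every $w\ge2$ and $\varepsilon\in(0,\frac14)$ there is a CSP over a finite alphabet such that $e_N(\alpha)\to0$ for $\alpha<\frac12$ and $\liminf_Ne_N(\frac12+\varepsilon)>0$, while $e_{N,L,w}(\frac w2-\varepsilon)\to0$ as $N\to\infty$ for every $L$.
\end{enumerate}
\end{Theorem}

\noindent{\bf Remark about the factor $w$.} No CSP gains a factor larger than $w$. The constraints at one position form an individual instance on $wN$ variables, so $e_{N,L,w}(\alpha)\ge w\,e_{wN}(\alpha/w)$.

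\section{Interpolation on the Variables}\label{interp}

\subsection{Changing a signed matching}

Let $\beta<\infty$ and $\lambda>0$, and let $H$ be any real function on $\{\pm1\}^V$. Let $B_1,B_2\subset V$ be disjoint sets of size $2n$ each. A \emph{signed matching} $\mathcal M$ is a family of disjoint pairs $\{i,j\}\subset B_1\cup B_2$, each with a sign $\gamma_{ij}\in\{\pm1\}$. Put
\[
H_{\mathcal M}(x)=H(x)+\lambda\sum_{\{i,j\}\in\mathcal M}\one\{x_i\ne\gamma_{ij}x_j\}.
\]
The matching has \emph{type} $(a,b,k)$ if it has $a$ pairs inside $B_1$, $b$ pairs inside $B_2$, and $k$ pairs across. Let $U(a,b,k)$ be the average of $F(H_{\mathcal M})$ over all signed matchings of this type.

\begin{Lemma}[Rematching]\label{rematch}
$U(0,0,2n)\le U(n,n,0)+8\lambda\sqrt n$.
\end{Lemma}

\begin{proof}
Take a uniform signed matching of a given type. Add a uniform pair of unmatched points of one of the three kinds, with a uniform sign. By symmetry the result is uniform of its type. So raising one argument of $U$ by $1$ raises $U$ by an amount in $[0,\lambda]$.

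\medskip\noindent\emph{One step.} Fix $\mathcal M$ of type $(a,b,k)$, and let $\langle\cdot\rangle$ be the Gibbs average for $H_{\mathcal M}$. For any $i,j$, possibly equal, and a uniform sign $\gamma$, set
\[
\Delta(i,j)=\E_\gamma F\bigl(H_{\mathcal M}+\lambda\one\{x_i\ne\gamma x_j\}\bigr)-F(H_{\mathcal M})\in[0,\lambda].
\]
With $t=\tanh(\beta\lambda/2)$ we have $e^{-\beta\lambda\one\{x_i\ne\gamma x_j\}}=(1+t\gamma x_ix_j)/(1+t)$. Therefore
\[
\Delta(i,j)=\frac{\ln(1+t)}\beta+\frac1{2\beta}\sum_{r\ge1}\frac{t^{2r}}r\langle x_ix_j\rangle^{2r}.
\]
The matrix $(\langle x_ix_j\rangle)$ is a Gram matrix. By the Schur product theorem, $\Delta$ is positive semidefinite.

Let $m=\lceil\sqrt n\rceil$. Suppose that the unmatched sets $I\subset B_1$ and $J\subset B_2$ both have more than $m$ points. Test $\Delta$ on the vector $\one_I/|I|-\one_J/|J|$. This shows that its mean over $I\times J$ is at most the average of its means over $I\times I$ and $J\times J$. Omitting the diagonal lowers each of the last two means by at most $\lambda/m$. Averaging over $\mathcal M$ gives
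\[
U(a,b,k+1)\le\tfrac12U(a+1,b,k)+\tfrac12U(a,b+1,k)+\lambda/m .
\]
Put $W(a,b,k)=U(a,b,k)-\frac\lambda m(a-b)^2$. Then
\begin{equation}\label{step}
\max\{W(a+1,b,k),\,W(a,b+1,k)\}\ge W(a,b,k+1)-2\lambda/m .
\end{equation}

\noindent\emph{The path.} Start at $(0,0,2n-2m)$, noting that $m\le n$. From $(a,b,k+1)$ move to a triple attaining the maximum in \eqref{step}. We claim that $|a-b|\le m$ throughout. If this holds at $(a,b,k+1)$, then a matching of type $(a,b,k)$ leaves $2m+1\mp(a-b)>m$ points unmatched on the two sides, so \eqref{step} applies. Moreover
\[
\Bigl|W(a+1,b,k)-W(a,b+1,k)+\frac{4\lambda}m(a-b)\Bigr|\le\lambda .
\]
So when $|a-b|=m$, the chosen move lowers $|a-b|$. This proves the claim.

After $2n-2m$ moves we reach some $(a,b,0)$ with $a,b\le n$. Hence
\[
U(n,n,0)\ge W(a,b,0)\ge U(0,0,2n-2m)-\frac{4n\lambda}m\ge U(0,0,2n)-2m\lambda-\frac{4n\lambda}m .
\]
The lemma follows from $\sqrt n\le m\le2\sqrt n$.
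\end{proof}

\subsection{Averaging and pooling variables}

From here to the end of Section~\ref{proofs} the model is sign-symmetric and $\beta\in(0,\infty]$, with $1/\infty=0$.

Consider finite sets of constraints and variables. A \emph{wiring law} is a stochastic matrix $P$ with rows indexed by slots and columns by variables. Each slot $s$ independently chooses variable $i$ with probability $P(s,i)$. Let $\Phi(P)=\E F(H)$ for the resulting Hamiltonian. The \emph{mass} of a column is the sum of its entries, that is, the mean degree of the variable. Coupling the choices slot by slot gives
\begin{equation}\label{tv}
|\Phi(P)-\Phi(P')|\le\frac12\sum_{s,i}|P(s,i)-P'(s,i)| .
\end{equation}

\begin{Lemma}[Averaging]\label{average}
Suppose that $n$ columns of $P$ equal $p$ and $n$ other columns equal $q$, where $p$ and $q$ have mass at most $d$. Let $P'$ be obtained by replacing each of these $2n$ columns by $(p+q)/2$. Then
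\[
\Phi(P')\le\Phi(P)+8\sqrt n\,\bigl(d+(1+\beta^{-1})\ln 4n\bigr)+\beta^{-1}.
\]
\end{Lemma}

\begin{proof}
Assume $\beta<\infty$. The case $\beta=\infty$ follows by taking the limit in this finite system.

\medskip\noindent\emph{Cutting.} Replace each of the $2n$ variables by two new variables, called halves, each carrying half of its column. This gives a set $B_1$ of $2n$ halves with column $p/2$ and a set $B_2$ of $2n$ halves with column $q/2$. Sample the wiring and the costs of this larger system, and call its Hamiltonian $H$.

\medskip\noindent\emph{Gluing.} Fix a perfect signed matching $\mathcal M$ of $B_1\cup B_2$. For each pair $\{i,j\}$ with $i<j$, substitute $x_j=\gamma_{ij}x_i$ in $H$. Call the result $H^{\mathcal M}$. It has as many variables as the original system. The slots still choose independently, and the column of a glued variable is the sum of the columns of its halves.

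Given the wiring, the substitution also multiplies some arguments of the costs by fixed signs. By sign symmetry the modified costs are again i.i.d.\ with the law of $\varphi$, and they are independent of the wiring. Consequently
\begin{equation}\label{glue}
\E F(H^{\mathcal M})=
\begin{cases}
\Phi(P)&\text{if $\mathcal M$ has type }(n,n,0),\\
\Phi(P')&\text{if $\mathcal M$ has type }(0,0,2n).
\end{cases}
\end{equation}

\noindent\emph{Softening.} Condition on the wiring and the costs. Let $D$ be the largest number of slots attached to a half, and take $\lambda=D+\beta^{-1}\ln2n$. Let $Z^{\mathcal M}$ and $Z_{\mathcal M}$ be the unnormalized partition functions of $H^{\mathcal M}$ and $H_{\mathcal M}$.

Every assignment of the larger system arises in exactly one way from an assignment obeying all the relations $x_j=\gamma_{ij}x_i$, by flipping $x_j$ in some set of pairs. Each flip changes $H$ by at most $D$ and adds a penalty $\lambda$. Thus
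\[
1\le Z_{\mathcal M}/Z^{\mathcal M}\le\bigl(1+e^{-\beta(\lambda-D)}\bigr)^{2n}\le e .
\]
Equivalently,
\[
0\le F(H^{\mathcal M})-F(H_{\mathcal M})+2n\beta^{-1}\ln2\le\beta^{-1}.
\]
By Lemma~\ref{rematch}, the average of $F(H^{\mathcal M})$ over type $(0,0,2n)$ exceeds its average over type $(n,n,0)$ by at most $8\lambda\sqrt n+\beta^{-1}$. Taking expectations and using \eqref{glue}, we get $\Phi(P')\le\Phi(P)+8\sqrt n\,\E\lambda+\beta^{-1}$.

The degree of a half is a sum of independent indicators and has mean at most $d/2$. Hence $\E e^D\le4n\,e^{(e-1)d/2}$. Jensen's inequality gives $\E D\le d+\ln4n$, which completes the proof.
\end{proof}

To \emph{pool} a set of variables means to replace each of their columns by the mean of these columns. Every slot keeps its probability of landing in the set, and becomes uniform within it.

\begin{Lemma}[Pooling]\label{pool}
Consider $n$ variables whose columns have mass at most $d$ and take at most $T$ distinct values. Pooling them increases $\Phi$ by at most $CT^{1/3}n^{2/3}$, where $C$ depends only on $d$ and $\beta$.
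\end{Lemma}

\begin{proof}
First suppose there are two classes, of sizes $n_1\ge n_2\ge1$, with columns $p$ and $q$. Apply Lemma~\ref{average} to $n_2$ variables from each class. This leaves a class of size $n_1-n_2$ with column $p$, and a class of size $2n_2$ with column $(p+q)/2$. The sum of the columns is unchanged and their masses are still at most $d$. The $\ell^1$ distance between the two columns has been halved.

Repeat until one class is empty or $\lceil\log_2n\rceil$ steps have been made. Every column is then within distance $2d/n$ of the mean. By \eqref{tv}, replacing them all by the mean costs at most $d$. The total increase of $\Phi$ is $O(\sqrt n\ln^22n)$, and so is at most $C_0n^{2/3}$ with $C_0=C_0(d,\beta)$.

For general $T$, pool the classes in pairs, in successive rounds. By H\"older's inequality, a round that starts with $t\ge2$ classes costs at most $C_0t^{1/3}n^{2/3}$. It leaves $\lceil t/2\rceil\le2t/3$ classes. Summing the resulting geometric series proves the lemma.
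\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{unif}}\label{proofs}

All columns that we pool have mass at most $K\alpha$. The letter $C$ denotes constants that depend only on $K$, $\beta$ and an upper bound for $\alpha$.

\subsection{Proof of Theorem \ref{main}}

\noindent\emph{Existence of the limits.} Fix $N$ and write $n=kN+r$ with $0\le r<N$. Take $k$ independent copies of the ensemble with matrix $A$ and size $N$, and one copy of size $r$. At each position $u$, pool the $n$ variables. Their columns take at most $k+1$ values. The result is the ensemble of size $n$, except that at most $k+1$ constraints are missing at each position. By Lemma~\ref{pool},
\[
nLf_{n,A}\le kNLf_{N,A}+\alpha NL+CL'(k+1)^{1/3}n^{2/3}+(k+1)L .
\]
Hence $\limsup_nf_{n,A}\le f_{N,A}+C\rho^{-1}N^{-1/3}$. Taking the lower limit in $N$ shows that $f_A$ exists. It is non-decreasing, and it is $1$-Lipschitz by \eqref{lip}. For the individual ensemble we have also shown that
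\begin{equation}\label{finite}
f(\alpha)\le f_N(\alpha)+CN^{-1/3}.
\end{equation}

\medskip\noindent\emph{Left inequality in \eqref{sandwich}.} Pool all $L'N$ variables of the coupled ensemble. Their columns take at most $L'$ values, so $\Phi$ increases by at most $CL'N^{2/3}$. The result is the individual ensemble with $L'N$ variables and $LM$ constraints, whose density is $\rho M/N$. Dividing by $L'N$ and using \eqref{finite} at size $L'N$ gives
\begin{equation}\label{lower}
f(\rho M/N)\le\rho f_{N,A}(\alpha)+CN^{-1/3}.
\end{equation}

\medskip\noindent\emph{Right inequality in \eqref{sandwich}.} Let $w$ bound the number of nonzero entries in each row and each column of $A$. Choose integers $n_{zu}$ such that
\[
\lfloor NA_{zu}\rfloor\le n_{zu}\le\lceil NA_{zu}\rceil,\qquad\sum_un_{zu}=N,\qquad\sum_zn_{zu}\le N .
\]
They exist by the integrality theorem for network flows, since $NA$ is a real solution.

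Start from $L$ independent individual instances of size $N$, indexed by $z$, together with $(L'-L)N$ isolated variables. This system has $\Phi=LNf_N(\alpha)$. Partition its variables into $L'$ sets of size $N$. The set with index $u$ takes $n_{zu}$ variables from instance $z$, for every $z$, and is completed with isolated variables. The columns in each set take at most $w+1$ values.

Pool each set. This increases $\Phi$ by at most $CL'w^{1/3}N^{2/3}$. A slot of instance $z$ now lands in set $u$ with probability $n_{zu}/N$, and is uniform there. We have therefore obtained the coupled ensemble with matrix $(n_{zu}/N)$. By \eqref{tv}, replacing this matrix by $A$ changes $\Phi$ by at most $K\alpha Lw$. For $w\le N$ we conclude that
\begin{equation}\label{upper}
f_{N,A}(\alpha)\le f_N(\alpha)+C\rho^{-1}(w/N)^{1/3}.
\end{equation}
For $w>N$ this bound holds because $f_{N,A}\le\alpha$. Letting $N\to\infty$ in \eqref{lower} and \eqref{upper} proves \eqref{sandwich}. The claim for the open chain follows because $\rho\to1$ and $f$ is continuous. \qed

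\subsection{Proof of Theorem \ref{unif}}

Put $\bar\alpha=M/N$ and $R=wN$. We group the positions into blocks of length $\ell=\lceil wR^{-1/5}\rceil\le w$. Set
\[
N_1=\ell N,\qquad w_1=\lfloor w/\ell\rfloor,\qquad L_1=\lfloor L/\ell\rfloor\ge w_1 .
\]
We claim that
\begin{equation}\label{coarse}
|f^{\rm per}_{N,L,w}(\alpha)-f^{\rm per}_{N_1,L_1,w_1}(\bar\alpha)|\le CR^{-1/5}.
\end{equation}
If $\ell=1$ the two ensembles coincide. Otherwise $\ell/w\le2R^{-1/5}$. Delete the constraints at the last $L-\ell L_1<\ell$ positions, and divide the other positions into $L_1$ consecutive blocks. Rewire each constraint of block $j$ uniformly into the blocks $j,\dots,j+w_1-1$ modulo $L_1$. Up to isolated variables, this gives the periodic chain with parameters $(N_1,L_1,w_1)$ and density $\bar\alpha$.

Consider a remaining position $z$. On the cycle of the $\ell L_1$ remaining positions, its old window contains an arc starting at $z$ of length at least $w-\ell$. Its new window contains such an arc of length at least $w-2\ell$. Each window has at most $w$ positions, so the law of each slot moves by at most $2\ell/w$ in total variation. Thus $\Phi$ changes by at most $\ell M+2KLM\ell/w$. The normalizations $NL$ and $N_1L_1$ differ by a fraction at most $\ell/L\le\ell/w$. This proves \eqref{coarse}.

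Now $N_1\ge R^{4/5}$ and $w_1/N_1\le w/(\ell^2N)\le R^{-3/5}$. Applying \eqref{lower} and \eqref{upper} to the new chain gives
\[
f(\bar\alpha)-CR^{-1/5}\le f^{\rm per}_{N,L,w}(\alpha)\le f_{N_1}(\bar\alpha)+CR^{-1/5}.
\]
By \eqref{lip}, $f_n\to f$ uniformly on $[0,\alpha]$. The theorem follows. \qed

\section{Periodic Patterns: Proof of Theorem \ref{fail}}\label{counter}

In both examples $K$ is large, and each constraint uses the values it sees to select one of several modes. In the individual ensemble, a good assignment must impose a common mode on almost all constraints. In a chain the mode can vary with the position, so that the variables see a mixture of modes. We write w.h.p.\ for probability tending to $1$ as $N\to\infty$.

\subsection{Proof of part (a)}

Let $g(s)=\E\min(Y,Y')$, where $Y,Y'$ are independent Poisson variables of mean $s/2$. Then $g(0)=0$, $g(s)\le s/2$, and
\[
g'(s)=\tfrac12\,\mathbb P(Y\ne Y')=\frac12-\frac1{2\pi}\int_0^\pi e^{-s(1-\cos v)}\,dv .
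\]
It follows that $g''(s)\ge\frac12e^{-2s}$. With $\kappa=\alpha^2e^{-2\alpha}/32$ we get
\begin{equation}\label{strict}
g(\theta\alpha)\le\theta g(\alpha)-8\kappa\,\theta(1-\theta),\qquad0\le\theta\le1 .
\end{equation}

Put $\eta=e^{-\alpha}/2$. We will choose a small $\delta\in(0,\eta)$ and then a large $K$, both independent of $w$. Each constraint carries a uniform sign $J$ and an independent Bernoulli variable $\xi$ of mean $g(\alpha)/\alpha$. With $\mu=|x_2+\dots+x_K|/(K-1)$, its cost is
\[
\varphi(x)=
\begin{cases}
\one\{x_1\ne J\}&\text{if }\mu\ge\eta+\delta,\\
\xi&\text{if }\mu\le\eta-\delta,\\
1&\text{otherwise.}
\end{cases}
\]
This law is invariant under $x\mapsto-x$. Put $\varepsilon_K=2e^{-(K-1)\delta^2/2}$.

\medskip\noindent\emph{The individual ensemble.} For an assignment with mean value $\bar x$, call a constraint \emph{atypical} if $\bigl|\mu-|\bar x|\bigr|\ge\delta$. By Hoeffding's inequality this has probability at most $\varepsilon_K$, independently for different constraints. So the probability that some assignment has at least $\delta M$ atypical constraints is at most $2^{N+M}\varepsilon_K^{\delta M}$. This tends to $0$ if $K$ is large.

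If $|\bar x|\ge\eta$, each typical constraint costs at least $\one\{x_1\ne J\}$. If $|\bar x|\le\eta$, each costs at least $\xi$. Let $Y_i^\pm$ count the constraints with first slot at $i$ and $J=\pm1$. Then w.h.p.
\[
\min H\ge\min\Bigl\{\sum_i\min(Y_i^+,Y_i^-),\ \sum_c\xi_c\Bigr\}-\delta M .
\]
Both sums have mean $g(\alpha)N+o(N)$, and both have variance $O(N)$ by bounded differences. Hence
\begin{equation}\label{indlow}
\liminf_Ne_N(\alpha)\ge g(\alpha)-\alpha\delta .
\end{equation}

\medskip\noindent\emph{The chain.} By \eqref{openper} we may use the open chain. Define the profile
\[
h_u=\eta+\eta\sin\frac{\pi(u+1-w/2)}w\in[0,e^{-\alpha}].
\]
Its average over the window $z,\dots,z+w-1$ is
\[
\bar h_z=\eta+\eta D_w\sin\frac{\pi(z+1/2)}w,\qquad D_w=\frac1{w\sin(\pi/2w)}\ge\frac2\pi .
\]
Call $z$ \emph{active} if $\bar h_z>\eta$, that is, if $z\bmod2w\in\{0,\dots,w-1\}$. Let $w\theta_u$ be the number of active constraint positions whose window contains $u$. Away from the ends of the chain, $w\theta_u$ runs periodically through $1,\dots,w,w-1,\dots,0$. Over a period, $\theta_u$ has mean $\frac12$, and $\theta_u(1-\theta_u)$ has mean $(1-w^{-2})/6\ge\frac18$. By \eqref{strict}, $g(\alpha\theta_u)$ has mean at most $\frac12g(\alpha)-\kappa$.

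We build an assignment. For a variable $i$ at position $u$, consider the constraints at active positions whose first slot is at $i$. If there are any, let $x_i$ be the majority of their signs $J$, with ties broken by a fair coin. Otherwise let $x_i$ be an independent sign of mean $h_ue^{\alpha\theta_u}\le1$. The second case has limiting probability $e^{-\alpha\theta_u}$, so $\E x_i\to h_u$. By bounded differences, the mean value at position $u$ tends to $h_u$ in probability. The expected number of constraints at active positions with $x_1\ne J$ is $N\sum_ug(\alpha\theta_u)+o(N)$.

The assignment is independent of the choices made by slots $2,\dots,K$. Suppose $|\bar h_z-\eta|\ge3\delta$. Then, except with probability at most $\varepsilon_K+o(1)$, a constraint at $z$ costs $\one\{x_1\ne J\}$ if $z$ is active and $\xi$ if it is not. The $\xi$ terms at inactive positions contribute $\frac12g(\alpha)$ to the limiting energy.

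If instead $|\bar h_z-\eta|<3\delta$, then $(z+\frac12)/w$ is within $\tau=3\pi\delta/(4\eta)$ of an integer, because $|\sin\pi y|\ge2\,\mathrm{dist}(y,\mathbb Z)$. At most $2\tau w$ positive half-integers are smaller than $\tau w$. So these $z$ form a fraction at most $4\tau$ of each period, and we bound the cost of each of their constraints by $1$. Altogether
\[
\limsup_L\limsup_Ne_{N,L,w}(\alpha)\le g(\alpha)-\kappa+\alpha(\varepsilon_K+3\pi\delta/\eta).
\]
Choose $\delta$, and then $K$, so that \eqref{indlow} holds and $\alpha(\delta+\varepsilon_K+3\pi\delta/\eta)\le\kappa/2$. This proves (a). \qed

\subsection{Proof of part (b)}

A variable takes a value $(\sigma,y)$. Here $\sigma\in\mathbb Z_{w+1}$ is a label, and $y=(y(j))_{j\in\mathbb Z_{w+1}}$ is a vector of signs. Let $K\ge3$. A label is \emph{missing} from a constraint if none of its $K$ arguments carries it. The constraint is satisfied if and only if some label is missing and, for every missing label $j$, its first two arguments have different signs $y(j)$. We regard the first two slots of each constraint as an edge.

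\medskip\noindent\emph{The chain.} Let $\alpha=\frac w2-\varepsilon$. Give the variables at position $u$ the label $u\bmod(w+1)$. The label $z-1\bmod(w+1)$ is then missing from every constraint at $z$.

Fix a label $j$. Let $G_j$ be the multigraph formed by the constraints in which $j$ does not occur in slots $3,\dots,K$. A constraint at $z$ belongs to $G_j$ independently of its edge. It does so with probability $r_z=1$ if $z-1\equiv j$, and $r_z=(1-1/w)^{K-2}$ otherwise. The expected number of edges of $G_j$ between variables $i,i'$ at positions $u,u'$ is at most
\[
Q_{ii'}=\frac{2\alpha}N\sum_zr_zA_{zu}A_{zu'}\le\frac{2\alpha}N .
\]
The row sums of $Q$ are at most $\nu=2\alpha\bigl(w^{-1}+(1-1/w)^{K-2}\bigr)$, and $\nu<1$ for large $K$. The edges of a cycle come from distinct, independent constraints. So the expected number of cycles, including loops and double edges, is at most
\[
\sum_{k\ge1}\mathrm{tr}\,Q^k\le2\alpha L'\sum_{k\ge1}\nu^{k-1}.
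\]
Delete an edge from each cycle, and let $y(j)$ be a proper $2$-coloring of the remaining forest. Doing this for every $j$ shows that $\E\min H$ is bounded in $N$. Hence $e_{N,L,w}(\alpha)\to0$.

\medskip\noindent\emph{The individual ensemble.} For $\alpha<\frac12$, give all variables the same label. The same cycle count, applied to all edges with $\nu=2\alpha$, gives $e_N(\alpha)\to0$.

Now let $\alpha=\frac12+\varepsilon$. We use the following known fact \cite{CGHS,GKK}. For each $\alpha>\frac12$ there is $b>0$ such that, w.h.p., every $2$-coloring of the random graph with $N$ vertices and $\lfloor\alpha N\rfloor$ uniform edges has at least $bN$ monochromatic edges. Put
\[
a=\frac b{8\alpha},\qquad t=\Bigl\lceil\frac{aN}K\Bigr\rceil,\qquad q=\bigl(1-e^{-a/(2w+2)}\bigr)^{w+1}.
\]
For large $K$ the following two statements hold w.h.p.
\begin{enumerate}
\item[(i)] Every set of $t$ variables meets at most $bN/2$ constraints.
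\item[(ii)] For any $w+1$ disjoint sets of $t$ variables, at least $qM/2$ constraints meet all of them.
\end{enumerate}
Indeed, a constraint meets a fixed set with probability at most $Kt/N\le2a$ for large $N$. So (i) fails for that set with probability at most $e^{-bN/12}$, by the Chernoff bound. For (ii), divide the slots into $w+1$ groups of size at least $K/(2w+2)$. The probability that each group meets its corresponding set is at least $q$. So (ii) fails for fixed sets with probability at most $e^{-qM/8}$. These exponents do not depend on $K$, while the number of choices of sets is $\exp(O(N\ln K/K))$. A union bound proves (i) and (ii).

Consider any assignment. If every label is used at least $t$ times, then by (ii) at least $qM/2$ constraints have no missing label and are violated. Otherwise, by (i), some label $j$ is missing from all but $bN/2$ constraints. The coloring $y(j)$ has at least $bN$ monochromatic edges, so at least $bN/2$ constraints are violated. Hence $\liminf_Ne_N(\alpha)>0$. \qed

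\section{Conclusion}

For Boolean constraints with independent uniform signs, invariance of the energy under spatial coupling is a property of the variables, and the form of the constraint plays no role. The method proposed in \cite{HMU}, which bounds $\alpha_s$ from below by solving coupled instances, therefore applies to this whole class. By Corollary~\ref{thr} a single finite length is enough: vanishing energy of the open chain at density $\alpha$ gives $\alpha_s\ge\alpha L/(L+w-1)$. Theorem~\ref{fail}(b) shows that the method is not valid for arbitrary CSP.

Our proof uses both the binary alphabet and the independence of the slots. It does not cover ensembles with prescribed variable degrees, or larger alphabets with an independent random permutation in each slot.

\end{document}
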